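# Sharp Asymptotics for Visual Error Criteria

Claude

*Autonomous unpublished manuscript*

Marron and Tsybakov showed that two visual distances between a kernel estimate and a density behave like the vertical error times a slope-dependent weight. They assumed a twice continuously differentiable density on the line and a bandwidth of order $n^{-1/5}$. We determine when this approximation holds, in any dimension $m$, for compactly supported Lipschitz kernels and bandwidths with $h\to0$ and $nh^m\to\infty$. At a point where the density is positive and differentiable, it always holds for the distance from the estimate to the true graph. It holds for the reverse distance if and only if $nh^{m+2}\to\infty$, and we find the limit laws otherwise. Apart from a null set of points, differentiability is necessary for the first approximation to hold for all bandwidths. For bounded densities that are differentiable almost everywhere, we obtain a visual bias–variance decomposition that allows jumps. With a nonnegative kernel and a suitable bandwidth, the mean squared visual error from the estimate to the true graph, over a fixed cube, is $O(n^{-2/(m+2)})$ uniformly over all densities. This is the minimax order.

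KEY WORDS: Bandwidth; Completed graph; Kernel density estimation; Minimax rate; Undersmoothing.

## 1. INTRODUCTION

A kernel density estimate $\hat f_n$ (see Silverman 1986, for example) is usually judged from a plot, whereas most of its theory concerns the vertical error $s_n(x)=|\hat f_n(x)-f(x)|$. Marron and Tsybakov (1995) proposed measuring error in the plane of the plot. Their criteria are built from the distance $d_n^*(x)$ from the point $(x,\hat f_n(x))$ to the graph of $f$, and the distance $d_n(x)$ from $(x,f(x))$ to the graph of $\hat f_n$. Their main result, Proposition 1 of that article, is that

$$d_n^*(x)=w(x)^{1/2}s_n(x)+o_p(n^{-2/5}),\qquad d_n(x)=w(x)^{1/2}s_n(x)+o_p(n^{-2/5}),\tag{1}$$

where $w=1/(1+f'^2)$. It assumes a twice continuously differentiable density, a compactly supported kernel with a Lipschitz second derivative, and a bandwidth $h=h_0n^{-1/5}$. From (1) they argued informally that both mean squared visual errors behave like the mean integrated squared error (MISE) with weight $w$, so that the symmetrized criterion $\mathrm{SE}_2^2$ behaves like twice this quantity. Gefeller and Hjort (1997) carried these conclusions over to hazard rates, with the same smoothness and the same order of bandwidth. We know of no sharper asymptotic results for these criteria.

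The assumptions behind (1) exclude two situations in which visual and vertical error differ most. One is a density with jumps or other rough features. The other is an undersmoothed estimate, which can pass close to every point of the true graph simply by oscillating. This article treats both, for densities on $\mathbb R^m$. Table 1 shows the effect of the bandwidth.

*Table 1. Limits in the Three Bandwidth Regimes*

| Limit of $nh^{m+2}$ | $d_n^*/s_n$ | $d_n/s_n$ | $E(\mathrm{SE}_2^2)$ / weighted MISE |
|---|---|---|---|
| $\infty$ | $w^{1/2}$ | $w^{1/2}$ | 2 |
| Positive and finite | $w^{1/2}$ | Random, with support $[0,1]$ | Strictly between 1 and 2 |
| 0 | $w^{1/2}$ | 0 | 1 |

NOTE: Assumptions A1–A2 of Section 2 are in force. The middle columns refer to a point where $f$ is positive and differentiable. The last refers to a bounded, continuously differentiable $f$ with positive mass on the region of integration.

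Section 2 defines the criteria. In Section 3 we prove the pointwise entries of Table 1 and show that differentiability is, almost everywhere, necessary for a positive weight that serves all bandwidths. We also sharpen the remainders in (1) under its original assumptions.

Section 4 concerns the integrated criteria. For bounded, almost everywhere differentiable densities we prove a decomposition that yields the weighted MISE formula in the smooth case and replaces it at jumps. For nonnegative kernels we then bound the error from the estimate to the true graph with no assumption at all on the density.

Related distances between graphs or hypographs have been used by Cuevas and Fraiman (1998), Cholaquidis, Cuevas, and Fraiman (2017), and Helander et al. (2021). We borrow two ideas. The comparison of a graph with its tangent (Lemma 1) is that of Marron and Tsybakov. The use of completed graphs, and the principle that distances between graphs permit rates of approximation without smoothness, come from Sendov (1990).

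## 2. THE ERROR CRITERIA

For $g:\mathbb R^m\to\mathbb R$, let $\underline g(x)$ and $\overline g(x)$ be the limits, as $r\downarrow0$, of the infimum and supremum of $g$ over the ball of radius $r$ about $x$. The completed graph of $g$ is the closed set

$$G_g=\{(x,y)\in\mathbb R^{m+1}:\underline g(x)\le y\le\overline g(x)\}.$$

It is the ordinary graph when $g$ is continuous, and it fills each jump with a vertical segment. It has an intermediate value property:

$$g(x_1)\le y\le g(x_2)\ \Longrightarrow\ (x,y)\in G_g\text{ for some }x\text{ on the segment }[x_1,x_2].\tag{2}$$

Indeed, the closed sets $\{\underline g\le y\}$ and $\{\overline g\ge y\}$ cover the segment and both meet it, so they intersect on it.

Write $d$ for Euclidean distance, and fix a closed cube $I\subset\mathbb R^m$ of volume $|I|$. The criteria are

$$\mathrm{VE}_2(g_1\to g_2)^2=\int_I d((x,g_1(x)),G_{g_2})^2\,dx$$

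and $\mathrm{SE}_2(g_1,g_2)^2=\mathrm{VE}_2(g_1\to g_2)^2+\mathrm{VE}_2(g_2\to g_1)^2$. Only the integration is restricted to $I$; the graphs extend over all of $\mathbb R^m$.

Let $X_1,\dots,X_n$ be a random sample from a density $f$, of which we fix any finite Borel version. Put $K_h=h^{-m}K(\cdot/h)$, $\hat f_n=n^{-1}\sum_iK_h(\cdot-X_i)$, and $f_h=K_h*f=E\hat f_n$. We use two assumptions:

A1. $K$ is Lipschitz, vanishes outside the unit ball, and satisfies $\int K=1$ and $\int uK(u)\,du=0$.

A2. The nonrandom bandwidths $h=h_n$ satisfy $h\to0$ and $nh^m\to\infty$.

The pointwise distances are

$$d_n^*(x)=d((x,\hat f_n(x)),G_f),\qquad d_n(x)=d((x,f(x)),G_{\hat f_n}).$$

Both are at most $s_n(x)$. We also write

$$R=\int K^2,\qquad w=\frac1{1+|\nabla f|^2},\qquad \tau=(nh^m)^{-1/2},\qquad \lambda_n=\frac h\tau=(nh^{m+2})^{1/2}.$$

Thus $\lambda_n$ is the ratio of the width of the random wiggles in $\hat f_n$ to their height.

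## 3. VISUAL ERROR AT A POINT

Let $W$ be Gaussian white noise on $\mathbb R^m$, and let $Z$ be the continuous version of the stationary field $Z(u)=\int K(u-v)\,dW(v)$. For $0<\lambda<\infty$, let $\Delta_\lambda(x)$ be the distance from the origin of $\mathbb R^{m+1}$ to the graph of

$$\gamma(v)=\nabla f(x)\cdot v+f(x)^{1/2}Z(v/\lambda).\tag{3}$$

Let $\zeta=\min\{|u|:Z(u)=0\}$.

**Theorem 1.** Assume A1–A2, and let $f$ be differentiable at $x$.

(a) $d_n^*(x)=\{w(x)^{1/2}+o_p(1)\}\,s_n(x)$.

(b) If $\lambda_n\to\infty$, then $d_n(x)=w(x)^{1/2}s_n(x)+o_p(s_n(x)+\tau)$.

(c) If $\lambda_n\to\lambda\in(0,\infty)$, then
$$\tau^{-1}(s_n(x),d_n(x))\xrightarrow{\mathcal L}(f(x)^{1/2}|Z(0)|,\Delta_\lambda(x)).$$
When $f(x)>0$, the limit law of $d_n(x)/s_n(x)$ has support $[0,1]$.

(d) If $\lambda_n\to0$ and $f(x)>0$, then $d_n(x)/h\xrightarrow{\mathcal L}\zeta$ and $d_n(x)/s_n(x)\xrightarrow{p}0$.

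Moreover, when $f(x)>0$,

$$\frac{d_n(x)}{s_n(x)}\xrightarrow{p}w(x)^{1/2}\quad\text{if and only if}\quad nh^{m+2}\to\infty.\tag{4}$$

All proofs are in the Appendix.

Under the assumptions of Marron and Tsybakov, $\lambda_n\to\infty$ and $s_n(x)+\tau=O_p(n^{-2/5})$, so parts (a) and (b) contain (1). Part (d) shows that $d_n$ rewards severe undersmoothing, and its limit law does not involve $f$. For example, with $m=1$ and $h=n^{-1/2}$ the vertical error has order $n^{-1/4}$, but $d_n(x)$ has order $n^{-1/2}$. This is smaller than the order $n^{-2/5}$ obtained at the classical bandwidth.

The next result shows that the smoothness assumption in part (a) cannot be weakened, except on a null set.

**Theorem 2.** Assume A1, and let $f$ be any density. For almost every $x$ with $f(x)>0$, the following are equivalent:

(i) $f$ is differentiable at $x$.

(ii) For every bandwidth sequence satisfying A2, $d_n^*(x)/s_n(x)$ converges in probability to a positive constant.

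Marron and Tsybakov suggested that the approximation becomes accurate earlier for $d_n^*$ than for $d_n$. In their setting this can be made precise.

**Proposition 1.** Let $m=1$ and $h=h_0n^{-1/5}$. Assume A1, that $K''$ exists and is Lipschitz, that $f$ is twice continuously differentiable, and that $f(x)>0$. Then

$$d_n^*(x)-w(x)^{1/2}s_n(x)=O_p(n^{-4/5}),$$

whereas

$$n^{3/5}\{d_n(x)-w(x)^{1/2}s_n(x)\}\xrightarrow{\mathcal L}-f'(x)w(x)^{3/2}|N_1|N_2.$$

Here $N_1\sim N(\tfrac12h_0^2f''(x)\int u^2K,\ Rf(x)/h_0)$ and $N_2\sim N(0,\ f(x)\int K'^2/h_0^3)$ are independent.

So the remainder for $d_n$ has exact order $n^{-3/5}$ when $f'(x)\ne0$.

## 4. INTEGRATED VISUAL ERROR

Theorem 1 cannot simply be integrated, because a shrinking neighborhood of a singularity may carry most of the error. We show that such neighborhoods affect only a deterministic term, the *visual bias*. Define

$$V=V_\infty=R\int_Ifw,\qquad V_\lambda=\int_IE(\Delta_\lambda(x)^2)\,dx\quad(0<\lambda<\infty),\qquad V_0=0,$$

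and write $a_n\sim b_n$ when $a_n/b_n\to1$.

**Theorem 3.** Assume A1–A2. Let $f$ be bounded and differentiable at almost every point of $I$, with $\int_If>0$.

(a) We have
$$E(\mathrm{VE}_2(\hat f_n\to f)^2)\sim\mathrm{VE}_2(f_h\to f)^2+\frac V{nh^m}.$$
The ratio of $\mathrm{VE}_2(\hat f_n\to f)^2$ to its mean tends to 1 in probability.

(b) If $\lambda_n\to\lambda\in(0,\infty]$, then
$$E(\mathrm{VE}_2(f\to\hat f_n)^2)\sim\mathrm{VE}_2(f\to f_h)^2+\frac{V_\lambda}{nh^m}.$$

(c) For $0<\lambda<\infty$, we have $0<V_\lambda<V$.

On the line, this covers every density of bounded variation with positive mass on $I$, even one with a dense set of jumps or a singular continuous part.

For smooth densities, Theorem 3 gives the exact range of validity of the approximation by $\mathrm{WMISE}=\int_Iw\,E(\hat f_n-f)^2$.

**Corollary 1.** Assume A1–A2. Let $f$ be bounded and continuously differentiable on a neighborhood of $I$, with $\int_If>0$. Then $E(\mathrm{VE}_2(\hat f_n\to f)^2)\sim\mathrm{WMISE}$. If $\lambda_n\to\lambda\in[0,\infty]$, then

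$$E(\mathrm{VE}_2(f\to\hat f_n)^2)/\mathrm{WMISE}\to V_\lambda/V.$$

In particular, $E(\mathrm{SE}_2(\hat f_n,f)^2)\sim2\,\mathrm{WMISE}$ if and only if $nh^{m+2}\to\infty$.

At a jump the visual bias is horizontal, and the answer is different.

**Corollary 2.** Let $m=1$, and assume A1–A2 with $K>0$ on $(-1,1)$. Let $f$ be bounded, with jumps at $J\ge1$ interior points of $I$ and a bounded second derivative elsewhere in a neighborhood of $I$. Then

$$E(\mathrm{VE}_2(\hat f_n\to f)^2)\sim\frac23Jh^3+\frac V{nh}.$$

The bias term depends on the number of jumps, but not on their heights or on the shape of the kernel. The right side is minimized at $h=\{V/(2Jn)\}^{1/4}$, where it equals $\frac43(2J)^{1/4}(V/n)^{3/4}$. The weighted MISE instead has order $h+(nh)^{-1}$, as in the unweighted case (van Eeden 1985). It would suggest the wrong bandwidth order, $n^{-1/2}$.

Finally, we drop all assumptions on the density.

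**Theorem 4.** Assume A1 and $K\ge0$. For every density $f$, every $n$, and every $h>0$,

$$E(\mathrm{VE}_2(\hat f_n\to f)^2)\le\mathrm{VE}_2(f_h\to f)^2+\frac R{nh^m}\le|I|h^2+\frac R{nh^m}.\tag{5}$$

Moreover, there is a constant $c>0$, depending only on $m$ and $I$, such that

$$c\,n^{-2/(m+2)}\le\inf_{\tilde f}\sup_fE(\mathrm{VE}_2(\tilde f\to f)^2)\le(|I|+R)\,n^{-2/(m+2)},\tag{6}$$

where the infimum is over all estimators and the supremum is over all densities.

No rate holds uniformly over all densities for the $L^1$ error (Devroye and Györfi 1985, chap. 4). The contrast reflects the one-sided nature of the criterion. It requires the estimate to lie near the true graph, and does not require every feature of that graph to be recovered.

## 5. CONCLUSION

For kernel estimates satisfying A1–A2, the two directions of visual error have different theories:

1. For $\mathrm{VE}_2(\hat f_n\to f)$ and a bounded, almost everywhere differentiable density, the weighted variance term is correct at every bandwidth. Singularities enter only through the visual bias.
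2. For $\mathrm{VE}_2(f\to\hat f_n)$ and $\mathrm{SE}_2$, even with a bounded, continuously differentiable density, the weighted MISE approximation holds exactly when $nh^{m+2}\to\infty$.

These results support the preference of Marron and Tsybakov for the first direction in bandwidth selection. We have not treated data-based bandwidths. Corollary 2 indicates that a plug-in rule for this criterion should estimate the number of jumps.

## APPENDIX: PROOFS

The proofs compare $\hat f_n$ with a tangent plane on the scale of the vertical error. Write $B_T=\{u:|u|\le T\}$, $p=\nabla f(x)$, and $\beta_n=f_h(x)-f(x)$. We omit the argument $x$ when it is fixed. The space $C(\mathbb R^m)$ carries the topology of locally uniform convergence. All arguments apply equally along subsequences. Put

$$Z_{n,x}(u)=\tau^{-1}(\hat f_n-f_h)(x+hu),\qquad\|g\|_T=\sup_{B_T}|g|+\sup_{u\ne v\in B_T}\frac{|g(u)-g(v)|}{|u-v|^{1/2}}.$$

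We use four lemmas, which are proved at the end. The last three are of a standard kind and are stated under A1–A2.

**Lemma 1.** Let $s=|g(x)-y|$ and $a\in\mathbb R^m$. If $|g(x+v)-g(x)-a\cdot v|\le\eta$ for $|v|\le2s$, then

$$\left|d((x,y),G_g)-s(1+|a|^2)^{-1/2}\right|\le\eta.$$

**Lemma 2.** Let $T>0$ and $q\ge1$. If $f$ is bounded, then $\sup_{n,x}E\|Z_{n,x}\|_T^q<\infty$. For any $f$ and any Lebesgue point $x$ of $f$, we have $\sup_nE\|Z_{n,x}\|_T^q<\infty$, $EZ_{n,x}(0)^2\to Rf(x)$, and $Z_{n,x}\xrightarrow{\mathcal L}f(x)^{1/2}Z$ in $C(\mathbb R^m)$.

**Lemma 3.** If $f$ is differentiable at $x$, then for every $T$, uniformly in $u\in B_T$,

$$f_h(x+hu)=f(x)+hp\cdot u+o(h),\qquad\nabla f_h(x+hu)=p+o(1).$$

This is also uniform in $x\in I$ if $f$ is continuously differentiable near $I$.

**Lemma 4.** The law of $Z$ gives positive probability to every nonempty open subset of $C(\mathbb R^m)$. The variables $\min_{B_T}Z$ and $\max_{B_T}Z$ have no atoms.

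### Proof of Theorem 1

Write $Z_n=Z_{n,x}$. By Lemmas 2 and 3,

$$s_n\le|\beta_n|+\tau|Z_n(0)|=o(h)+O_p(\tau).\tag{A.1}$$

*Part (a).* Apply Lemma 1 with $g=f$, $y=\hat f_n(x)$, and $a=p$. Since $s_n\to0$ in probability, differentiability allows $\eta=o_p(1)s_n$.

*Part (b).* Now $\tau=o(h)$, so $s_n=o_p(h)$ by (A.1). On the event $\{2s_n\le h\}$, apply Lemma 1 with $g=\hat f_n$, $y=f(x)$, and $a=p$. Splitting $\hat f_n$ into $f_h$ and $\hat f_n-f_h$, and using Lemmas 3 and 2, we may take

$$\eta=o(1)s_n+\tau\|Z_n\|_1(2s_n/h)^{1/2}=o_p(s_n+\tau).$$

*Part (c).* By Lemma 3, locally uniformly in $u$,

$$Y_n(u):=\tau^{-1}\{\hat f_n(x+hu)-f(x)\}=\lambda_np\cdot u+Z_n(u)+o(\lambda_n).\tag{A.2}$$

Hence $\gamma_n(v)=Y_n(v/\lambda_n)$ converges in law to the field $\gamma$ in (3). We have $s_n/\tau=|\gamma_n(0)|$ and $d_n/\tau=d(0,G_{\gamma_n})$. The functional $g\mapsto d(0,G_g)$ is continuous on $C(\mathbb R^m)$, because a nearest point lies over $B_{|g(0)|}$. This gives the joint limit.

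If $f(x)>0$, then $\gamma(0)\ne0$ almost surely, and $\gamma$ has full support by Lemma 4. The ratio $d(0,G_g)/|g(0)|$ never exceeds 1. At $g(v)=1+a\cdot v$ it is continuous and equals $(1+|a|^2)^{-1/2}$. So its law under $\gamma$ has support $[0,1]$.

*Part (d).* By (A.2), $Y_n\xrightarrow{\mathcal L}f(x)^{1/2}Z$. Fix $T>0$. If $Y_n$ has a zero in $B_T$, then $d_n\le Th$. Conversely, if $d_n\le Th$, then $|Y_n(u)|\le T\lambda_n$ for some $u\in B_T$. Thus

$$\{\min_{B_T}Y_n\le0\le\max_{B_T}Y_n\}\subset\{d_n\le Th\}\subset\{\min_{B_T}Y_n\le T\lambda_n,\ \max_{B_T}Y_n\ge-T\lambda_n\}.$$

By Lemma 4, the probabilities of both outer events tend to $P(\min_{B_T}Z\le0\le\max_{B_T}Z)=P(\zeta\le T)$. Values of $Z$ at points more than 2 apart are independent centered normals, so $Z$ changes sign and $\zeta<\infty$ almost surely. Therefore $d_n/h\xrightarrow{\mathcal L}\zeta$. Since $s_n/\tau\xrightarrow{\mathcal L}f(x)^{1/2}|Z(0)|$, it follows that $d_n/s_n=O_p(\lambda_n)$.

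*Statement (4).* When $f(x)>0$, the distribution function of $Z_n(0)$ converges uniformly to that of a nondegenerate normal. Hence

$$\limsup_nP(s_n\le\varepsilon\tau)\le\limsup_n\sup_tP(|Z_n(0)-t|\le\varepsilon)\le C\varepsilon.$$

So $\tau/s_n=O_p(1)$, and part (b) gives sufficiency. If $\lambda_n\not\to\infty$, apply part (c) or (d) along a subsequence. ∎

### Proof of Theorem 2

Theorem 1(a) shows that (i) implies (ii). For the converse we use Stepanov's theorem (Federer 1969, 3.1.9): a function is differentiable at almost every point $x$ at which $\limsup_{x'\to x}|f(x')-f(x)|/|x'-x|<\infty$. It therefore suffices to show that (ii) fails at any Lebesgue point $x$ where $f(x)>0$ and this upper limit is infinite.

Choose $x_k\to x$ with $|f(x_k)-f(x)|/|x_k-x|\to\infty$. Let $t_k$ have the sign of $f(x_k)-f(x)$, with

$$|t_k|=\min\{|f(x_k)-f(x)|,\ |x_k-x|^{1/2}\}.$$

Then $t_k\to0$ and $|x_k-x|=o(|t_k|)$. By (2),

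$$d((x,f(x)+\theta t_k),G_f)\le|x_k-x|\qquad(0\le\theta\le1).\tag{A.3}$$

Since $f_h(x)\to f(x)$ as $h\to0$, we can choose $h_{(k)}\to0$ so quickly that $f_{h_{(k)}}(x)-f(x)=o(|t_k|)$ and the integers $n_k=\lceil t_k^{-2}h_{(k)}^{-m}\rceil$ strictly increase. Use the bandwidth $h_{(k)}$ at $n=n_k$, and $n^{-1/(m+4)}$ at every other $n$. Then A2 holds.

Along $n_k$ we have $\tau\sim|t_k|$, so Lemma 2 gives $\{\hat f_n(x)-f(x)\}/t_k\xrightarrow{\mathcal L}N(0,Rf(x))$. With probability bounded away from 0 for large $k$, this variable lies in $[\frac12,1]$. On that event, (A.3) gives $d_n^*/s_n\le2|x_k-x|/|t_k|\to0$. Thus (ii) fails. ∎

### Proof of Proposition 1

Here $s_n=O_p(n^{-2/5})=o_p(h)$. Lemma 1 with $g=f$ and $\eta=O_p(s_n^2)$ gives the first claim.

The moment bound in Lemma 2 uses only that the kernel is Lipschitz and vanishes outside the unit ball, so it applies to $K''$. As $\tau h^{-2}$ is constant,

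$$\hat f_n''(x+hu)=f_h''(x+hu)+\tau h^{-2}Z_{n,x}''(u)=O_p(1)$$

uniformly in $|u|\le1$. Lemma 1 with $g=\hat f_n$ and $a=\hat f_n'(x)$ now gives

$$d_n=s_n\{1+\hat f_n'(x)^2\}^{-1/2}+O_p(n^{-4/5}).$$

By Taylor expansion, $\beta_n=\frac12h^2f''(x)\int u^2K+o(h^2)$ and $f_h'(x)-f'(x)=o(h)$. Lindeberg's theorem then yields

$$\bigl(n^{2/5}\{\hat f_n(x)-f(x)\},\ n^{1/5}\{\hat f_n'(x)-f'(x)\}\bigr)\xrightarrow{\mathcal L}(N_1,N_2),$$

with independent components because $\int KK'=0$. Expanding $(1+a^2)^{-1/2}$ about $a=f'(x)$ completes the proof. ∎

### Proof of Theorem 3

We treat the two directions together.

- For (a), put $D_n=d_n^*$ and $b_n(x)=d((x,f_h(x)),G_f)$.
- For (b), put $D_n=d_n$ and $b_n(x)=d((x,f(x)),G_{f_h})$.

Let $\sigma^2(x)=Rf(x)w(x)$, except in (b) with $\lambda<\infty$, where $\sigma^2(x)=E(\Delta_\lambda(x)^2)$. In all cases $\sigma^2\le R\|f\|_\infty$.

*Step 1: Pointwise expansion.* We claim that at every point of differentiability,

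$$ED_n^2=b_n^2+\sigma^2\tau^2+o(b_n^2+\tau^2).\tag{A.4}$$

Since $\beta_n=o(h)$, Lemmas 1 and 3 give, in both directions,

$$b_n=\{w^{1/2}+o(1)\}|\beta_n|.\tag{A.5}$$

Put $\rho_n^2=\beta_n^2+\tau^2$, so that $\rho_n^2=O(b_n^2+\tau^2)$. By Lemma 2, $s_n/\rho_n$ has bounded fourth moments, and hence so does $D_n/\rho_n$.

In case (a), and in case (b) with $\lambda=\infty$, Theorem 1 shows that $(D_n^2-ws_n^2)/\rho_n^2\to0$ in probability. By uniform integrability this also holds in mean. Since $Es_n^2=\beta_n^2+\{Rf(x)+o(1)\}\tau^2$, (A.4) follows.

In case (b) with $\lambda<\infty$, we have $b_n\le|\beta_n|=o(\tau)$. Then (A.4) follows from Theorem 1(c) and uniform integrability.

*Step 2: A bound valid at all points.* We claim that for each $\varepsilon>0$ there is $C_\varepsilon$ such that, for all $x$ and $n$,

$$|ED_n^2-b_n^2|\le\varepsilon b_n^2+C_\varepsilon\tau^2.\tag{A.6}$$

It suffices to find, for each $\delta>0$, a variable $\Xi\ge0$ with $E\Xi^2\le C_\delta\tau^2$ and

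$$D_n\le(1+\delta)b_n+\Xi,\qquad b_n\le(1+\delta)D_n+\Xi.\tag{A.7}$$

Indeed, (A.6) then follows by squaring, using $(s+t)^2\le(1+\delta)s^2+(1+\delta^{-1})t^2$, and taking $\delta$ small.

Write $\xi=\hat f_n-f_h$. In case (a), take $\Xi=|\xi(x)|$. In case (b), take

$$\Xi=\sup_{x'}\{|\xi(x')|-\delta|x'-x|\}.$$

If $(x',\hat f_n(x'))$ is a nearest point to $(x,f(x))$, then $|x'-x|\le D_n$, and so

$$b_n\le D_n+|\xi(x')|\le(1+\delta)D_n+\Xi.$$

Exchanging $\hat f_n$ and $f_h$ gives the other half of (A.7).

To bound $E\Xi^2$, let $T=m^{1/2}$ and $S_k=\sup_{B_T}|Z_{n,x+hk}|$ for $k\in\mathbb Z^m$. The balls $x+hk+hB_T$ cover $\mathbb R^m$. For $|k|>2T$, the $k$th ball is at distance at least $h|k|/2$ from $x$. Therefore

$$\frac{\Xi^2}{\tau^2}\le\sum_{|k|\le2T}S_k^2+\sum_{|k|>2T}\Bigl(S_k-\frac{\delta\lambda_n|k|}2\Bigr)_+^2\le\sum_{|k|\le2T}S_k^2+\sum_{|k|>2T}\frac{S_k^{2m+2}}{(\delta\lambda_n|k|/2)^{2m}}.$$

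The expectation is bounded uniformly in $x$ and $n$, by Lemma 2 and because $\inf_n\lambda_n>0$.

*Step 3: Integration.* By (A.6), the functions

$$\tau^{-2}\bigl(|ED_n^2-b_n^2-\sigma^2\tau^2|-\varepsilon b_n^2\bigr)_+$$

are uniformly bounded on $I$. By (A.4), they tend to 0 almost everywhere. Bounded convergence gives

$$\Bigl|\int_IED_n^2-\int_Ib_n^2-\tau^2\int_I\sigma^2\Bigr|\le\varepsilon\int_Ib_n^2+o(\tau^2).$$

Now $\int_I\sigma^2>0$, because $w>0$ almost everywhere on $I$ and $\Delta_\lambda(x)>0$ almost surely where $f(x)>0$. As $\varepsilon$ is arbitrary, both expansions follow.

*Step 4: Concentration.* Let $L=\mathrm{VE}_2(\hat f_n\to f)^2$. Let $L_1=\int_ID^2$ be the same quantity with the term $n^{-1}K_h(\cdot-X_1)$ deleted from $\hat f_n$. Put $\kappa=n^{-1}|K_h(\cdot-X_1)|$, so that $\int\kappa^2=R\tau^2/n$. Since $|d_n^*-D|\le\kappa$,

$$|L-L_1|\le2\int_I\kappa D+R\tau^2/n,\qquad EL_1\le2EL+2R\tau^2/n.$$

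Conditioning on $X_2,\dots,X_n$ and using Young's convolution inequality gives

$$E\Bigl(\int_I\kappa D\Bigr)^2\le n^{-2}\|f\|_\infty\Bigl(\int|K|\Bigr)^2EL_1.$$

The Efron–Stein inequality (Boucheron, Lugosi, and Massart 2013, thm. 3.1) states here that $\operatorname{var}L\le nE(L-L_1)^2$. Since $EL\ge V\tau^2/2$ for large $n$, we obtain $\operatorname{var}L\le C\,EL/n$. Thus $\operatorname{var}L/(EL)^2=O(1/(n\tau^2))=O(h^m)\to0$.

*Step 5: Part (c).* Positivity was noted in Step 3. Fix a point of differentiability with $f(x)>0$, put $\theta=w(x)^{1/2}$, and let $r>0$.

If $\Delta_\lambda>r$, the closed ball of radius $r$ about the origin misses the graph of $\gamma$. Being connected, it lies entirely below or entirely above that graph. The ball contains the two points $\pm r\theta(-p,1)$, so one of the events

$$\mathcal E_+=\{\gamma(-r\theta p)>r\theta\},\qquad\mathcal E_-=\{\gamma(r\theta p)<-r\theta\}$$

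occurs. Since $\theta(1+|p|^2)=1/\theta$, these events are

$$\mathcal E_\pm=\{\pm\theta f(x)^{1/2}Z(\mp r\theta p/\lambda)>r\}.$$

By stationarity,

$$P(\Delta_\lambda>r)\le P(\mathcal E_+)+P(\mathcal E_-)=P(\theta f(x)^{1/2}|Z(0)|>r).$$

The inequality is strict. Indeed, the set of continuous $g$ with $g(-r\theta p)>r\theta$ and $d(0,G_g)<r$ is open and nonempty, so $P(\mathcal E_+\cap\{\Delta_\lambda<r\})>0$ by Lemma 4. Integrating against $2r\,dr$ gives $E\Delta_\lambda^2<Rf(x)w(x)$. Both sides vanish where $f(x)=0$, and integration over $I$ gives $V_\lambda<V$. ∎

### Proof of Corollary 1

In this case (A.5) and $\beta_n=o(h)$ hold uniformly on $I$, and $w$ is bounded away from 0. So both visual bias terms equal $\{1+o(1)\}\int_Iw\beta_n^2$. By Lemma 2 and bounded convergence,

$$\mathrm{WMISE}=\int_Iw\beta_n^2+\{V+o(1)\}\tau^2.$$

When $\lambda<\infty$, the first term is $o(\tau^2)$. Theorem 3 now gives the first claim, and the second for $\lambda>0$.

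Let $\lambda=0$. Then $d_n/\tau\to0$ in probability at each $x\in I$. This follows from Theorem 1(d) if $f(x)>0$, and from $d_n\le s_n=o_p(\tau)$ if $f(x)=0$. Since $Es_n^4\le C\tau^4$ uniformly on $I$, we obtain $\int_IEd_n^2=o(\tau^2)$.

The last claim follows from Theorem 3(c) by passing to subsequences. ∎

### Proof of Theorem 4

Let $(x',y')$ be a point of $G_f$ nearest to $(x,f_h(x))$, at distance $b_n(x)$. This point is not random, so

$$Ed_n^*(x)^2\le|x-x'|^2+E(\hat f_n(x)-y')^2=b_n(x)^2+\operatorname{var}\hat f_n(x).$$

The variance is at most $n^{-1}(K_h^2*f)(x)$, whose integral over $\mathbb R^m$ is $R/(nh^m)$.

Since $K\ge0$, the value $f_h(x)$ is an average of $f$ over $x+B_h$. That ball therefore contains points $x_1,x_2$ with $f(x_1)\le f_h(x)\le f(x_2)$. By (2),

$$b_n(x)\le h.\tag{A.8}$$

This proves (5), and $h=n^{-1/(m+2)}$ gives the upper bound in (6).

For the lower bound we use the classical construction for Lipschitz densities. Let $f_0$ be a Lipschitz density equal to a positive constant on $I$. Let $\phi\not\equiv0$ be smooth, supported in $(0,1)^m$, with $\int\phi=0$. Divide $I$ into $k^m$ cubes $x_j+[0,\delta]^m$, where $k=\lceil n^{1/(m+2)}\rceil$, and put

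$$f_\omega=f_0+\delta\sum_j\omega_j\phi((\cdot-x_j)/\delta),\qquad\omega\in\{0,1\}^{k^m}.$$

Take $\phi$ small enough, independently of $n$. Then the $f_\omega$ are densities, are at least $f_0/2$ on $I$, and share a Lipschitz constant $\ell$. When two indices differ in one coordinate, the Kullback–Leibler divergence between the laws of the samples is at most $Cn\delta^{m+2}\int\phi^2\le1$.

Under this condition, Assouad's lemma (Tsybakov 2009, thm. 2.12) states that any estimator of $\omega$ has, for some $\omega$, at least $c_1k^m$ wrong coordinates in expectation, where $c_1>0$ is absolute. Given $\tilde f$, estimate $\omega_j$ by the candidate closer to $\tilde f$ in $L^2$ on the $j$th cube. Each wrong coordinate contributes at least $\frac14\delta^{m+2}\int\phi^2$ to $\int_I(\tilde f-f_\omega)^2$. Hence

$$\max_\omega E\int_I(\tilde f-f_\omega)^2\ge c_2n^{-2/(m+2)}.$$

Finally, for all $x$, $x'$, and $y$,

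$$|y-f_\omega(x)|\le|y-f_\omega(x')|+\ell|x-x'|\le(1+\ell^2)^{1/2}\,|(x,y)-(x',f_\omega(x'))|.$$

So $\mathrm{VE}_2(\tilde f\to f_\omega)^2\ge(1+\ell^2)^{-1}\int_I(\tilde f-f_\omega)^2$, and (6) follows. ∎

### Proof of Corollary 2

By Theorem 3(a), it suffices to show that $\int_Ib_n^2\sim\frac23Jh^3$, where $b_n(x)=d((x,f_h(x)),G_f)$. Farther than $h$ from every jump, $b_n\le|\beta_n|=O(h^2)$, which contributes $O(h^4)$.

Let $x_j$ be a jump, and fix $u$ with $0<|u|<1$. Since $K>0$ on $(-1,1)$, the value $f_h(x_j+uh)$ converges to a number strictly between the two one-sided limits of $f$ at $x_j$. For small $h$, the nearest point of $G_f$ is therefore on the vertical segment over $x_j$, and $b_n(x_j+uh)=|u|h$. By (A.8) and bounded convergence, this jump contributes $h^3\{\int_{-1}^1u^2\,du+o(1)\}$. ∎

### Proofs of the Lemmas

*Lemma 1.* We may assume that $s>0$. Let $H$ be the hyperplane through $(x,g(x))$ with slope $a$. Its distance from $(x,y)$ is $s(1+|a|^2)^{-1/2}$, attained at a point over $x+B_s$. Over this ball, every point of $G_g$ is within vertical distance $\eta$ of $H$, and every point of $H$ is within vertical distance $\eta$ of $G_g$. All other points of $G_g$ are farther than $s$ from $(x,y)$. Both bounds follow. ∎

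*Lemma 2.* With $U_i=(X_i-x)/h$,

$$Z_{n,x}(u)=\tau\sum_i\{K(u-U_i)-EK(u-U_i)\}.$$

The weak partial derivatives have the same form, with $K$ replaced by its bounded partial derivatives. Put $\mu=h^{-m}P(|U_1|\le T+1)$. This is bounded uniformly in $x$ and $n$ if $f$ is bounded, and it is bounded in $n$ at a Lebesgue point.

We may assume that $q\ge2m$. For independent centered variables $\eta_i$, the inequality of Rosenthal (1970) states that

$$E\Bigl|\sum\eta_i\Bigr|^q\le C_q\Bigl\{\Bigl(\sum E\eta_i^2\Bigr)^{q/2}+\sum E|\eta_i|^q\Bigr\}.$$

It bounds the $q$th moments of $Z_{n,x}(u)$ and of its derivatives by $C(\mu^{q/2}+\tau^{q-2}\mu)$ for $u\in B_T$. Morrey's inequality (Evans 2010, sec. 5.6) gives $\|g\|_T^q\le C\int_{B_T}(|g|^q+|\nabla g|^q)$ for Lipschitz $g$. The moment bounds follow, and they imply tightness by the Arzelà–Ascoli theorem.

At a Lebesgue point, the covariance of $Z_{n,x}(u)$ and $Z_{n,x}(u')$ is

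$$\int K(u-v)K(u'-v)f(x+hv)\,dv+O(h^m)\to f(x)\,E\{Z(u)Z(u')\}.$$

The summands are bounded by $2\tau\|K\|_\infty\to0$, so Lindeberg's theorem gives convergence of the finite-dimensional distributions. ∎

*Lemma 3.* Let $e(x')=f(x')-f(x)-p\cdot(x'-x)$, which is $o(h)$ uniformly on $x+B_{(T+1)h}$. Convolution with $K_h$ preserves affine functions, so the two remainders are $K_h*e$ and $(\nabla K_h)*e$. Now use $\int|K_h|=O(1)$ and $\int|\nabla K_h|=O(h^{-1})$. When $f$ is continuously differentiable near $I$, the bound on $e$ is uniform in $x\in I$. ∎

*Lemma 4.* The support of a centered Gaussian measure on a separable Fréchet space is the closure of its Cameron–Martin space (Bogachev 1998, thm. 3.6.1). For $Z$, that space is $\{K*\varphi:\varphi\in L^2\}$. Convolution with $K$ preserves the top-degree part of a polynomial, so every polynomial equals $K*Q$ for some polynomial $Q$. On $B_T$ it also equals $K*(Q\mathbf 1_{B_{T+1}})$. The Weierstrass theorem gives the first claim.

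For the second, let $N=W(B_{T+1})$. Then $\operatorname{cov}(Z(u),N)=1$ for all $u\in B_T$, so the restriction of $Z-N/\operatorname{var}N$ to $B_T$ is independent of $N$. The minimum and the maximum are thus each the sum of a nondegenerate normal and an independent variable. ∎
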